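# Approximating the Value of a Random Population is EXPTIME-complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the random population control problem, posed by Bertrand et al. [1], a controller observes $n$ copies of a finite Markov decision process and broadcasts the same actions to all of them. The question whether, for every $n$, she can almost surely gather all copies in a final state is EXPTIME-hard [9], decidable [3], and in EXPTIME [7]. These results do not say how much of the population can be saved when the answer is no.

We consider the *value*: the limit, as $n\to\infty$, of the largest expected fraction of copies that can be gathered, with no bound on time. Replacing the population by a distribution would lead to the value of a probabilistic automaton, which no algorithm can approximate [4, 8]. We show that, for rational transition probabilities, the value of the population can be computed to within $2^{-b}$ in time exponential in a polynomial of $b$ and the size of the process. Distinguishing value $1$ from value at most $3/4$ is EXPTIME-hard.

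## 1 Definitions

**Populations.** A Markov decision process (MDP) $\mathcal M$ has finite sets $Q$ of states and $\Sigma$ of actions, a rational stochastic matrix $P_a$ for each action $a$, and two states $\mathit{init}$ and $\mathit{fin}$. Numbers are written in binary. Let $p_0$ be the minimum of $1/2$ and all positive transition probabilities.

The states of the product $\mathcal M^{(n)}$ are *configurations* $x\in Q^n$. Action $a$ moves the $n$ *components* independently according to $P_a$. A *strategy* sees the whole history, may randomize, and in each step either plays an action or stops. It must stop almost surely. A strategy for $n$ components can be used on fewer, by simulating the missing *virtual* components.

**The Value.** Let $\mathrm{val}_n(\mathcal M)$ be the largest expected fraction of components on $\mathit{fin}$ at the time of stopping, when all $n$ start on $\mathit{init}$. Placing real components at random among virtual ones shows that $\mathrm{val}_n$ is non-increasing in $n$. The *value* is
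$$\mathrm{val}(\mathcal M)=\lim_{n\to\infty}\mathrm{val}_n(\mathcal M).$$
The promise problem ApproxValue has as input $\mathcal M$ and rationals $r$ and $\varepsilon>0$ with $|\mathrm{val}(\mathcal M)-r|\ge\varepsilon$. It asks whether $\mathrm{val}(\mathcal M)>r$.

**Earlier Work.** PopulationControl asks whether, for every $n$, some strategy almost surely brings all components from $\mathit{init}$ into a given set of states at the same time. Colcombet, Fijalkow and Ohlmann [3] proved it decidable. We use the following bounds as black boxes.

**Proposition 1** (Mascle, Shirmohammadi and Totzke [9]; Gimbert, Mascle and Totzke [7, Thm. 8]). *PopulationControl is EXPTIME-complete. It is hard already for a single target state.*

For finite horizons and discounted rewards, the optimal payoff of a large population converges to that of its mean-field limit [6], which here is a probabilistic automaton. This fails for the value. The waiting gadget of [9] lets the controller wait until a single component is isolated and then react to its random moves, which no fixed word can do. We know of no earlier complexity bound for approximating the value.

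We reuse that gadget twice. Hiding real components among many virtual ones is the idea behind the Isolation Lemma of [7]. Lemma 14 is a version of the coin theorem for branching programs [2, 12], proved here with the constants that we need.

**Stopping Laws.** In a finite MDP with transition function $\delta$, write $\xi\rightsquigarrow\xi'$ if some strategy started in the law $\xi$ stops in the law $\xi'$. We identify states with Dirac laws. A real function $h$ on states is *superharmonic* if $\delta(x,a)h\le h(x)$ for all $x$ and $a$. The next fact is standard; compare [5, 11].

**Lemma 2.** *The following are equivalent:*

1. *$\xi\rightsquigarrow\xi'$;*
2. *$\xi'h\le\xi h$ for all superharmonic $h$;*
3. *$\xi'-\xi=\sum_{x,a}f(x,a)(\delta(x,a)-x)$ for some $f\ge0$.*

*Proof.* Optional stopping gives (1)⇒(2), and Farkas' lemma gives (2)⇒(3). Given (3), in state $x$ stop or play $a$ with probabilities proportional to $\xi'(x)$ and $f(x,a)$. The expected numbers of visits are the least nonnegative solution of the balance equations, and $\xi'(x)+\sum_af(x,a)$ is a finite solution. So the strategy stops almost surely, in a law that is at most $\xi'$ and hence equal to it. ∎

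Thus the stopping laws from $\xi$ form a polytope, and optimal strategies exist. The vertices are attained by memoryless deterministic strategies [10]. We also use the following consequence.

$(*)$ If $\xi h=h(x)$ for all superharmonic $h$, then $x\rightsquigarrow y\rightsquigarrow x$ for every $y$ in the support of $\xi$.

Indeed, $\min(h,h(x))$ is superharmonic too. So $h(y)\ge h(x)$ on the support, and therefore $h(y)=h(x)$.

## 2 The Basic Moves

The upper bound has four steps. This section shows that a large population does behave like a probabilistic automaton once two kinds of letters are added. Section 3 computes these letters. Section 4 shows that with them, words of doubly exponential length are nearly optimal. Section 5 optimizes over such words in singly exponential time.

**Moves.** A *move* on $S\subseteq Q$ is a stochastic matrix $P$ with rows indexed by $S$ and columns by $Q$. It is

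- *feasible* if $x\rightsquigarrow\bigotimes_iP(x_i,\cdot)$ for all $n$ and $x\in S^n$;
- *sure* if $x\rightsquigarrow y$ for all $n$ and all $x\in S^n$, $y\in Q^n$ with $P(x_i,y_i)>0$ for every $i$;
- *serial* if its rows are supported in $S$ and $x\rightsquigarrow P(x_1,\cdot)\otimes(x_2,\dots,x_n)$ for all $n$ and $x\in S^n$.

The *basic moves* are the matrices $P_a$, the sure moves and the serial moves. All are feasible: for a sure move, draw the destinations first, and for a serial move, treat the components one after another. The feasible moves on $S$ form a compact set. The serial moves on $S$ form a convex set containing the identity $I$.

We add an absorbing state $\bot$ and extend every move on $S$ by sending all other states to $\bot$. This stands for giving up on those components. For a word $w$ of basic moves, let $P_w$ be their product and $\mathrm{acc}(w)=P_w(\mathit{init},\mathit{fin})$.

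**Monotones.** For distributions on $Q$, write $\mu\succeq\nu$ if $\mu^{\otimes n}\rightsquigarrow\nu^{\otimes n}$ for all $n$, and $\mu\sim\nu$ if $\mu\succeq\nu\succeq\mu$. A superharmonic $h$ on $Q^k$ defines a polynomial $h(\mu)=\mu^{\otimes k}h$, called a *monotone*. By Lemma 2, $\mu\succeq\nu$ iff $h(\mu)\ge h(\nu)$ for all monotones. So $\succeq$ is a closed preorder.

For each $k$, the superharmonic functions $Q^k\to[0,1]$ form a polytope. List the vertices of all these polytopes as $h_1,h_2,\dots$ and put $H=\sum_j2^{-j}h_j$. Every monotone is a constant plus a nonnegative combination of finitely many $h_j$. The function $H$ is continuous, and $\mu\succeq\nu$ with $H(\mu)=H(\nu)$ implies $\mu\sim\nu$.

**Lemma 3.** *For each $n$, run some strategy from $\mu^{\otimes n}$, and let $\rho_t$ be the empirical distribution at time $t$. Then the largest distance of any $\rho_t$ from $\{\rho:\mu\succeq\rho\}$ tends to $0$ in probability. If the strategies stop in $\nu^{\otimes n}$, the same holds for $\{\rho:\mu\succeq\rho\succeq\nu\}$.*

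*Proof.* Let $h:Q^k\to[0,1]$ be superharmonic. Then $h^{\otimes j}$ is superharmonic on $Q^{jk}$. Its average over all $jk$-tuples of distinct components is superharmonic on $Q^n$, and differs from $h(\rho_t)^j$ by at most $(jk)^2/n$.

Start in any configuration with $h(\rho)=c$. By the maximal inequality, $h(\rho_t)$ ever reaches $c+\varepsilon$ with probability at most
$$\frac{c^j+o(1)}{(c+\varepsilon)^j-o(1)}\le(1+\varepsilon)^{-j}+o(1).$$
As $j$ is arbitrary, this probability tends to $0$, uniformly in the configuration and the strategy.

So with probability tending to one, $h(\rho_t)\le h(\mu)+2\varepsilon$ for all $t$. In the second case also $h(\rho_t)\ge h(\nu)-2\varepsilon$ for all $t$, because after a first violation $h$ would have to rise by $\varepsilon$. By compactness, finitely many such inequalities confine $\rho_t$ to any given neighbourhood of the set in question. ∎

**Lemma 4.** *Let $S$ be the support of $\mu$.*

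1. *If $\mu\succeq\nu$, then $\nu=\mu P$ for a feasible move $P$ on $S$.*
2. *If $P$ is feasible on $S$ and $\mu P\sim\mu$, then $x\rightsquigarrow y\rightsquigarrow x$ whenever all $P(x_i,y_i)$ are positive. Hence $P$ is sure, and $\mu A\sim\mu$ for every move $A$ on $S$ that is positive only where $P$ is.*

*Proof.* (1) Let every component remember its origin. This gives an MDP on $S\times Q$ with initial distribution $\mu'(s,s)=\mu(s)$. Run in it the strategies that witness $\mu\succeq\nu$. By Lemma 3 and compactness, there is $\rho\preceq\mu'$ with second marginal $\nu$. Put $P(s,q)=\rho(s,q)/\mu(s)$. Conditioning $\mu'^{\otimes n}\rightsquigarrow\rho^{\otimes n}$ on the origins shows that $P$ is feasible.

(2) For superharmonic $h$ we have $P^{\otimes n}h\le h$ on $S^n$. Equality holds on average under $\mu^{\otimes n}$, so it holds everywhere on $S^n$. Apply $(*)$. ∎

**Small Steps.** The next lemma says that a move which affects very few components can be made, to first order, one component at a time.

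**Lemma 5.** *Let $I+\gamma_iL_i$ be feasible $S\times S$ moves with largest off-diagonal row sum $\gamma_i>0$. If $\gamma_i\to0$ and $L_i\to L$, then $I+L$ is serial.*

*Proof.* The matrix $I+L$ is stochastic. Fix $x\in S^k$, and write $P=I+\gamma_iL_i$ and $\gamma=\gamma_i$. We give a strategy from $x$ whose stopping law is within $O(\gamma^2)$ of $P(x_1,\cdot)\otimes(x_2,\dots,x_k)$, with a constant independent of $i$. For superharmonic $h$, dividing by $\gamma$ and taking limits then gives $\sum_qL(x_1,q)h(q,x_2,\dots,x_k)\le0$, and Lemma 2 concludes.

Choose $g\in(0,1)$ such that from every configuration in $Q^k$, the optimal probability of stopping in $x$ is $1$ or at most $1-g$. Put $\theta=gp_0^k/(2k)$. Take $k$ groups of $N\ge\gamma^{-4}$ components, with group $j$ on $x_j$, and a strategy $\sigma$ that realizes $P$ on them. Independently of the run, pick one member $c_j$ of each group uniformly at random.

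Let $O_j$ be the event that $c_j$ does not end on $x_j$. The *alarm* of $c_j$ rings at the first time $\tau_j$ at which the conditional probability of $O_j$ exceeds $\theta$. Here we condition on the picks and on the history, including the current decision of $\sigma$. Then $\Pr(\tau_j<\infty)\le\gamma/\theta$, and $O_j$ implies $\tau_j<\infty$.

The components end independently. So the fraction of group $l$ that ends away from $x_l$ has mean at most $\gamma$ and standard deviation at most $\gamma^2$. For $j\ne l$, averaging over $c_l$ gives
$$\theta\,\Pr(\tau_j\le\tau_l<\infty)\le\Pr(\tau_j<\infty,\ O_l)\le\gamma^2/\theta+\gamma^2.$$
Hence two alarms ring with probability $O(\gamma^2)$.

Suppose that no alarm has rung up to time $t$. Every possible next configuration $y$ of $c_1,\dots,c_k$ has conditional probability at least $p_0^k$. Given $y$, these components fail to end in $x$ with probability at most $k\theta/p_0^k<g$. Therefore $y\rightsquigarrow x$.

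Now let $c_1,\dots,c_k$ be real and the others virtual. Follow $\sigma$ until the alarm of one of $c_2,\dots,c_k$ rings. At that moment discard the decision of $\sigma$, return almost surely to $x$ if possible, and stop. If at most one alarm rings in the full run of $\sigma$, this strategy leaves $c_1$ where $\sigma$ would, and the others on $x_2,\dots,x_k$. ∎

**Lemma 6.** *Let $\mu\succeq\nu$ and $\mu\not\sim\nu$, and suppose that every $\rho$ with $\mu\succeq\rho\succeq\nu$ is equivalent to $\mu$ or to $\nu$. Then $\mu'P_a\sim\nu$ for some $\mu'\sim\mu$ and some action $a$.*

*Proof.* Suppose not. Let $c$ be the midpoint of $H(\nu)$ and $H(\mu)$. Run strategies from $\mu^{\otimes n}$ to $\nu^{\otimes n}$, with actions $a_t$. By Lemma 3, with probability tending to one all $\rho_t$ are within $o(1)$ of the two equivalence classes.

Fix $\varepsilon>0$, and consider the first $t$ with $H(\rho_t)\ge c$ and $H(\rho_tP_{a_t})\le H(\mu)-\varepsilon$. This is a stopping time, so Chebyshev's inequality gives $\rho_{t+1}-\rho_tP_{a_t}\to0$ in probability. The probability that such a $t$ exists must tend to $0$, since otherwise a limit of runs would give $\mu'\sim\mu$ and $a$ with $\mu'P_a\sim\nu$.

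We can therefore choose, for each large $n$, one run and one step in it with
$$H(\rho_t)\ge c>H(\rho_{t+1}),\qquad H(\rho_tP_{a_t})\ge H(\mu)-o(1),$$
where $\rho_t$ and $\rho_{t+1}$ are within $o(1)$ of the two classes. Along a subsequence, $a_t=a$ is constant, $\rho_t\to\mu'\sim\mu$, $\rho_{t+1}\to\nu'\sim\nu$, and the fractions of components using each transition converge. Then $\mu'P_a\sim\mu'$, and $\nu'=\mu'A$ for a move $A$ that is positive only where $P_a$ is. Lemma 4 gives $\nu'\sim\mu'$, a contradiction. ∎

**Assembling the Steps.** Let $e(\rho)$ be the $\ell^1$-distance from $\rho$ to the set of distributions $P_w(\mathit{init},\cdot)$, where $w$ ranges over words of basic moves. Stochastic matrices do not increase distances, so $e(\rho P)\le e(\rho)$ for basic $P$. By Lemma 4, $e$ is constant on equivalence classes. Call $\mu$ *reduced* if no equivalent distribution has fewer states in its support.

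**Lemma 7.** *Let $\mu,\nu_1,\nu_2,\dots$ be reduced, with supports of the same size. Suppose that $\mu\succeq\nu_i$ and $0<H(\mu)-H(\nu_i)\to0$. Then*
$$\liminf_i\frac{e(\nu_i)-e(\mu)}{H(\mu)-H(\nu_i)}\le0.$$

*Proof.* Write $\nu_i=\mu P_i$ with $P_i$ feasible on the support $S$ of $\mu$. Pass to a subsequence on which the $\nu_i$ have a common support $S'$ and $P_i\to P$. Then $\mu P\sim\mu$.

By Lemma 4 and reducedness, every function $S\to S'$ that selects positive entries of $P$ is a bijection. Changing one value of a bijection destroys injectivity, so $P$ is itself a bijection. By Lemma 4, $P^{-1}$ is sure. Replacing $\nu_i$ by the equivalent $\nu_iP^{-1}$, we may assume that $P=I$.

Along a further subsequence, $P_i=I+\gamma_iL_i$ as in Lemma 5, with $L\ne0$. The move $I+\gamma_iL$ is serial by convexity. Hence $e(\nu_i)\le e(\mu)+o(\gamma_i)$.

It remains to show that $H(\mu)-H(\nu_i)=\Omega(\gamma_i)$. The derivative of a monotone $h$ at $\mu$ in direction $\mu L$ is
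$$\sum_{x\in S^k}\mu^{\otimes k}(x)\sum_{j=1}^k\Big(\sum_q(I+L)(x_j,q)\,h(x[j:=q])-h(x)\Big).$$
Every bracket is at most $0$, because $I+L$ is serial. Suppose that all brackets vanish for all $h$, and pick $s\ne q$ with $L(s,q)>0$. By $(*)$, replacing an entry $s$ of $x$ by $q$ never changes $h(x)$. So moving all mass of $\mu$ from $s$ to $q$ gives an equivalent distribution with smaller support, which is impossible. Hence some $h_j$ has negative derivative, and
$$H(\mu)-H(\nu_i)\ge2^{-j}\big(h_j(\mu)-h_j(\nu_i)\big)=\Omega(\gamma_i).\qquad∎$$

**Lemma 8.** *$\mathrm{val}(\mathcal M)$ is the supremum of $\mathrm{acc}(w)$ over all words of basic moves.*

*Proof.* Executing the moves on the components not yet given up shows that $\mathrm{acc}(w)\le\mathrm{val}_n(\mathcal M)$ for all $n$. Conversely, let $\mu=\mathit{init}$. By Lemma 3, some $\nu\preceq\mu$ has $\nu(\mathit{fin})\ge\mathrm{val}(\mathcal M)$. We show that $e(\nu)=0$.

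Take a maximal totally preordered subset $\Gamma$ of $\{\rho:\mu\succeq\rho\succeq\nu\}$. It contains $\mu$ and $\nu$, is compact, and is closed under $\sim$. Give $\rho\in\Gamma$ the *time* $H(\mu)-H(\rho)$. The times form a compact set $T\subseteq[0,t^*]$, where $t^*$ is the time of $\nu$. Elements with the same time are equivalent, so $e$ induces a continuous function $f$ on $T$. Extend $f$ linearly across the gaps of $T$.

By maximality of $\Gamma$, Lemma 6 applies to the two ends of each gap. So $f$ does not increase on a gap.

For $t\in T$, let $d(t)$ be the support size of a reduced element with time $t$. Call $t$ *exceptional* if some interval $(t,t+\eta)$ contains no $t'\in T$ with $d(t')=d(t)$. For each value of $d$ these intervals are disjoint, so there are countably many exceptional times. By Lemma 7, every other $t\in[0,t^*)$ satisfies
$$\liminf_{t'\downarrow t}\frac{f(t')-f(t)}{t'-t}\le0.$$

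Suppose that $f(t^*)>0=f(0)$. For small $\varepsilon>0$, the function $g(t)=f(t)-\varepsilon t$ has $g(t^*)>0$. Choose $y\in(0,g(t^*))$ that is not the image of an exceptional time. At the last $t$ with $g(t)=y$, the limit inferior above is at least $\varepsilon$, a contradiction. ∎

## 3 The Leader MDP

In a serial move, one *leader* takes a risk while an arbitrarily large *crowd* must return to where it started. We show that the options of the leader are exactly those of an MDP of exponential size.

**Positions.** Fix a nonempty $S\subseteq Q$. A crowd component has a *type* in $S\times Q$, consisting of its origin and its current state. Put $\mathit{Home}=\{(s,s):s\in S\}$. A *position* $(q,T)$ consists of a state and a nonempty set of types. Write $(q,T)\Rightarrow(q',T')$ if, from a leader on $q$ and any finite crowd on $T$, some strategy almost surely stops with the leader on $q'$ and the crowd on $T'$.

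The *leader MDP* $\mathcal L_S$ has the positions as states, and two kinds of transitions.

- An action $a$ leads from $(q,T)$ to $(q',Ta)$ with probability $P_a(q,q')$. Here $Ta$ is the set of all $a$-successors of types in $T$.
- A *jump* leads from $z$ to any chosen $z'$ with $z\Rightarrow z'$.

Every transition of $\mathcal L_S$ can be executed on a real leader and crowd.

As in [9], our gadgets have absorbing states `Heaven` (the target) and `Hell`. An action is *angelic* for a state if it sends it to `Heaven`, and *daemonic* if it sends it to `Hell`. Successors in gadgets are chosen uniformly.

**Lemma 9.** *The relation $\Rightarrow$, and the set of functions $S\to Q$ that are sure moves, can be computed in exponential time.*

*Proof.* To test a function $f$, let a new initial state spread the components over $\mathit{Home}$, take $\{(s,f(s)):s\in S\}$ as the target, and use Proposition 1.

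To test $(q,T)\Rightarrow(q',T')$, take a copy of $Q$ for leaders, the types for the crowd, and states `Start`, `Wait`, `Ready` and `Pool`. The actions in $\Sigma$ act on leaders and types. The new actions are as follows.

- `start` takes `Start` to `Wait` and `Pool`.
- `wait` takes each of `Wait` and `Ready` to both, and leaves `Pool` in place.
- `go` takes `Ready` to $q$, and `Pool` to all types in $T$.
- `win` is angelic for $q'$ and takes the types in $T'$ to `Pool`.
- `end` is angelic for `Pool`.

The state `Wait` ignores `go`, `win` and $\Sigma$. Outside `Heaven`, all other cases are daemonic.

If $(q,T)\Rightarrow(q',T')$, the controller isolates one component on `Ready`, plays `go`, performs the transfer and plays `win`. She repeats this until nobody waits, and then plays `end`.

Otherwise the transfer fails for some crowd of size $k$. With $k+1$ components, `start` may put exactly one on `Wait`. That component must eventually leave `Ready` by `go`. A winning strategy cannot play `end` before this, and must have the other $k$ components on `Pool` at that moment. With positive probability they then form the bad crowd, from which `win` cannot almost surely be made safe. So Proposition 1 decides the test. ∎

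**Lemma 10.** *A stochastic $S\times S$ matrix $P$ is serial iff $(s,\mathit{Home})\rightsquigarrow P(s,\cdot)\otimes\mathit{Home}$ in $\mathcal L_S$ for every $s\in S$.*

*Proof.* The condition is sufficient, since transitions of $\mathcal L_S$ can be executed.

For necessity, fix $\beta:Q\to[0,1]$. On stopping, pay $\beta$ of the leader's state if the crowd is on $\mathit{Home}$, and $0$ otherwise. Let $v(q,x)$ be the optimal payoff with crowd $x$. It does not increase when $x$ grows. Put $\bar v(q,T)=\lim_Kv(q,K\cdot T)$, where $K\cdot T$ has $K$ components of each type in $T$. Let $u$ be the optimal payoff in $\mathcal L_S$ when stopping in $(q,\mathit{Home})$ pays $\beta(q)$ and stopping elsewhere pays $0$.

We prove that $\bar v\le u$. For serial $P$, this gives $P(s,\cdot)\beta\le u(s,\mathit{Home})$ for all $\beta$. By convex separation, some stopping law of $\mathcal L_S$ then dominates $P(s,\cdot)\otimes\mathit{Home}$, and hence equals it.

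As $K\to\infty$, the optimal payoff after first playing $a$ from $(q,K\cdot T)$ tends to $\sum_{q'}P_a(q,q')\bar v(q',Ta)$. Jumps cannot increase $\bar v$. So $\bar v$, like $u$, is superharmonic in $\mathcal L_S$. Call an action or jump *tight* at a position if it preserves $\bar v$ in expectation.

Suppose that $\Delta=\max(\bar v-u)>0$. Among the positions attaining $\Delta$, let $Z$ consist of those with the largest $\bar v$, say $c$. A tight transition from $Z$ does not decrease $\bar v-u$ in expectation, so all its successors attain $\Delta$. They then have $\bar v=c$ and lie in $Z$. Let $B\subseteq Z$ be a bottom strongly connected component under tight transitions, and fix $z=(q,T)\in B$. Choosing tight transitions at random shows that $z'\Rightarrow z$ for all $z'\in B$.

Choose $K$ and $g>0$ such that the following holds for every position $(q',T')$ and every crowd containing $K\cdot T'$.

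- If $\bar v(q',T')<c$, the optimal payoff is at most $c-g$.
- If $(q',T')\in B$, then stopping yields at most $c-g$, and so does every action that is not tight.

This is possible because, in the second case, stopping yields at most $u(q',T')=c-\Delta$.

Run an optimal strategy from $(q,N\cdot T)$, with $N$ large. Then $M_t=v(q_t,x_t)$ is a martingale with $M_0\ge c$. Let $T_t$ be the set of types with at least $K$ components, and $z_t=(q_t,T_t)$. Let $\tau\ge1$ be the first time with $z_\tau\notin B$ or $M_\tau\le c-g$. Before $\tau$ the strategy plays only tight actions and does not stop. So $\tau$ is almost surely finite.

Independently of the run, sample $k$ components of each initial type. As $N\to\infty$, with probability $1-o(1)$ the sample is on $T_{\tau-1}$ at time $\tau-1$ and on $T_\tau$ at time $\tau$. In that case the leader and the sample are, at time $\tau$, also on the position $(q_\tau,T_{\tau-1}a_{\tau-1})\in B$. Hence
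$$v(q,k\cdot T)\ge\mathbb E\max(M_\tau,c)-o(1)\ge c+\mathbb E(c-M_\tau)^+-o(1).$$
The left side tends to $c$ as $k\to\infty$. So with probability $1-o(1)$ we have $M_\tau>c-g$, and therefore $z_\tau\notin B$ and $\bar v(z_\tau)\ge c$.

Thus some $z'\notin B$ with $\bar v(z')\ge c$ equals $z_\tau$ with probability at least a constant $b>0$, for infinitely many $N$. Embed any finite crowd on $T$ in a sample. One attempt brings leader and crowd to $z'$ with probability $b-o(1)$ or more. With probability $1-o(1)$ it ends on a position of $B$, from which we can return to $z$ and try again.

Repeated attempts therefore succeed with probability $1-o(1)$. Optimal strategies exist, so $z\Rightarrow z'$. This jump is tight, which contradicts $z'\notin B$. ∎

**A Finite Alphabet.** From now on, $m=|Q|+1$ and $p=p_0^{\,m2^{m^2}}$. By Lemmas 2, 9 and 10, the serial moves on $S$ form a polytope, described by a linear program computable in exponential time. Each row ranges over a face of a polytope of stopping laws of $\mathcal L_S$. The vertices of that face come from memoryless deterministic strategies, so their positive entries are at least $p$.

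Let $\mathcal B$ consist of the matrices $P_a$, the sure functions and the vertices of the serial polytopes. It is finite, and all its positive entries are at least $p$. Every basic move is a convex combination of letters of $\mathcal B$, and $\mathrm{acc}$ is affine in each letter. So Lemma 8 gives
$$\mathrm{val}(\mathcal M)=\sup_{w\in\mathcal B^*}\mathrm{acc}(w).$$

## 4 The Length Bound

In a general probabilistic automaton there is no computable bound on the length of nearly optimal words. Here, a long word contains a loop that almost preserves some classes of states. A controller who observes the population can retry that loop until she is lucky. This gives a sure function, and so a single letter of $\mathcal B$ that can replace a prefix of the loop.

We view $\mathcal B$ as the action set of an MDP with $m$ states. Suppose that a function $f$ can be achieved almost surely in this MDP, for every number of components. Components whose destination is not $\bot$ then never leave the domains of the letters used. As these letters are feasible, the restriction of $f$ to the states not sent to $\bot$ is sure in $\mathcal M$. So $f$ agrees on its domain with a letter of $\mathcal B$.

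**Risk.** Given a word $y$ and disjoint sets of states $C_1,\dots,C_d$, the *$i$-risk* of $q$ at time $t$ is the probability that the rest of $y$ after $t$ letters leads from $q$ to a state outside $C_i$. Put $\theta=p^{2^{m^2}}$.

**Lemma 11.** *Label each of finitely many components with an index $i\le d$, where $d\le m$. If at some common time each has $i$-risk at most $\theta$, then almost surely all can be brought into their sets $C_i$ simultaneously.*

*Proof.* Let $A^j_t$ be the set of pairs $(i,q)$ with risk at most $p^j$ at time $t$. Let $\mathcal T_j$ be the family of sets contained in some $A^j_t$. These nonempty families decrease with $j$, so $\mathcal T_j=\mathcal T_{j+1}$ for some $1\le j\le2^{m^2}$. The given components are therefore on some $A^{j+1}_t$.

Play the rest of $y$ for as long as they stay on the sets $A^{j+1}_{t'}$. One step multiplies a risk by at most $1/p$. So when they first leave, they are on a set in $\mathcal T_j=\mathcal T_{j+1}$, and we start again. Every state has a successor of no greater risk, so each attempt reaches the end of $y$ with probability bounded away from $0$. There, risk below $1$ means membership in $C_i$. ∎

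**Classes.** A *walker* follows a word at random. Independent walkers *meet* if two of them are on the same state at the same time, including the start. Let $\mathrm{sep}_d(u)$ be the largest probability, over all starting states, that $d$ walkers do not meet on $u$. Then
$$\mathrm{sep}_d(uv)\le\mathrm{sep}_d(u)\,\mathrm{sep}_d(v),\qquad\mathrm{sep}_1=1,\qquad\mathrm{sep}_{m+1}=0.$$

**Lemma 12.** *Let $0<\delta<1/m$ and $\gamma=2m^2\delta$. Suppose that $\mathrm{sep}_d(uv)\ge1-\delta^2$, and that $\mathrm{sep}_{d+1}(u)$ and $\mathrm{sep}_{d+1}(v)$ are at most $\delta^2$. Then there are disjoint nonempty classes $C_1,\dots,C_d$ such that:*

1. *from every state, $u$ leads into some class with probability at least $1-\gamma$;*
2. *two walkers that start in the same class meet on $v$ with probability at least $1-\gamma$.*

*Proof.* Take $d$ walkers that attain $\mathrm{sep}_d(uv)$. Let $C_i$ contain the states on which walker $i$ is after $u$ with probability greater than $\delta$. These sets are nonempty. They are disjoint, since otherwise two walkers would meet with probability greater than $\delta^2$.

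A further walker meets one of the $d$ on $u$ with probability at least $1-2\delta^2$. Letting it follow that walker from then on does not change its law. So it misses the classes with probability at most $2\delta^2+dm\delta\le\gamma$.

For (2), let $q,q'\in C_i$. After $u$, replace walker $i$ by two walkers on $q$ and $q'$. Conditioning walker $i$ to be on $q$, or on $q'$, shows that a pair other than these two meets with probability at most $2\delta$. Some pair meets on $v$ with probability at least $1-\delta^2$, and $3\delta\le\gamma$. ∎

**Lemma 13.** *For every $\varepsilon\in(0,1)$, some $w\in\mathcal B^*$ of length at most $(C/\varepsilon)^{5^m}$ has $\mathrm{acc}(w)\ge\mathrm{val}(\mathcal M)-\varepsilon$. Here $C$ is explicit and at most doubly exponential in a polynomial of $|\mathcal M|$.*

*Proof.* Put $K=\lceil32m^4m!/(p\theta)\rceil$ and $K_1=2(m+1)^m+1$. For $0<\lambda\le1$, let $w$ maximize $\mathrm{acc}(w)-\lambda|w|$, and let $F(\lambda)$ be the maximum. Comparison with the empty word gives $\lambda|w|\le1$.

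For $d\le m$, let $\ell_d$ be one more than the greatest length of a factor of $w$ with $\mathrm{sep}_d\ge1/2$. So $\ell_1=|w|+1$. Put $\ell_{m+1}=1$. We claim that for all $d\le m$ and all integers $n\ge K^2$,
$$\ell_d>2KK_1n^2\ell_{d+1}\quad\text{implies}\quad n^{5/2}\lambda\ell_{d+1}\le8m^2.\tag{1}$$

*Finding a loop.* Take a factor of length $2KK_1n^2\ell_{d+1}$ with $\mathrm{sep}_d\ge1/2$, and cut it into $K$ equal parts. One part $W$ has $\mathrm{sep}_d(W)\ge2^{-1/K}\ge1-1/K$. Cut $W$ into $K_1$ equal blocks, and each block into $n$ pairs $uv$ with $|u|=|v|=n\ell_{d+1}$.

In each block, some pair has $\mathrm{sep}_d(uv)\ge1-1/n$. Both its halves have $\mathrm{sep}_{d+1}\le2^{-n}$. So Lemma 12 applies, with $\delta=n^{-1/2}\le1/K$ and $\gamma=2m^2\delta$. Two odd-numbered blocks yield the same classes $C_1,\dots,C_d$. Let $z$ be the factor between the midpoints of their pairs. Then $|z|\ge2n^2\ell_{d+1}$. By Lemma 12(2) and coupling, rows of $P_z$ from the same class are within $\gamma$ in total variation.

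Take $d$ walkers that attain $\mathrm{sep}_d(W)$. By Lemma 12, they occupy $d$ different classes at both ends of $z$, except with probability at most $\eta=1/K+2(m+1)\gamma$. So from some choice of one state in each class, $z$ leads to $d$ different classes with probability at least $1-\eta$.

Given where the other walkers end, at most one class is available to walker $i$. Hence it ends in one fixed class with probability at least $1-\eta$. As $\eta<1/3$, this defines a permutation of the classes. For $y=z^{m!}$ and all $q\in C_i$ we obtain
$$1-P_y(q,C_i)\le m!(\eta+\gamma)\le\frac{8m^3m!}{K}\le\frac{p\theta}{4m}.$$
Rows from the same class are close, so some $r_i\in C_i$ has $P_y(q,r_i)\ge1/(2m)$ for all $q\in C_i$.

*Shortcuts.* Measure risks with respect to $y$. Call a path from $C_i$ along a prefix of $y$ *calm* if it has positive probability and its $i$-risk is at most $p\theta$ everywhere, except possibly at its last point. Risk is a martingale, so from $C_i$ it ever exceeds $p\theta$ with probability at most $1/(4m)$. In particular, every $q\in C_i$ has a calm path along $y$ to $r_i$.

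Let $t\le|z|$, and for each $i$ let $q_i$ be the end of a calm path of length $t$ from $r_i$. The function sending each $C_i$ to $q_i$ can be achieved almost surely, as follows. Play $y$ and then its first $t$ letters, for as long as all components follow the chosen calm paths. At the first deviation all risks are at most $\theta$, so Lemma 11 restores the classes and we try again. This function therefore extends to a letter of $\mathcal B$.

*Using optimality.* Let $\mu_i$ be the probability that the part of $w$ before $z$ leads from $\mathit{init}$ to $C_i$. Let $\alpha_t(q)$ be the probability that the rest of $w$, after the first $t$ letters of $z$, leads from $q$ to $\mathit{fin}$. Lemma 12 gives
$$\mathrm{acc}(w)\le\sum_i\mu_i\alpha_0(r_i)+2\gamma.$$
For each $t$, choose the $q_i$ to maximize $\alpha_t$, and put $x^i_t=\mu_i(\alpha_t(q_i)-\alpha_0(r_i))$. Replacing the first $t$ letters of $z$ by the shortcut cannot improve $w$. Hence
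$$\sum_ix^i_t\le2\gamma+\lambda-\lambda t.\tag{2}$$

Let $X=\max_{i,t}x^i_t\ge0$. Stop a walker from $r_i$ at time $t$, or earlier if its risk exceeds $p\theta$. Its path is calm, and $\alpha$ is a martingale along it. So $0\le(1-\kappa)x^i_t+\kappa X$, where $\kappa\le1/(4m)$ is the probability of stopping early. This gives $x^i_t\ge-X/(2m)$.

At a time where $X$ is attained, (2) now yields $X/2\le2\gamma+\lambda$. At $t=|z|$ it yields
$$\lambda|z|\le2\gamma+\lambda+X/2\le4\gamma+2\lambda.$$
Since $|z|\ge4$, we get $\lambda|z|\le8\gamma=16m^2n^{-1/2}$. This proves (1).

*Summing up.* We have $\lambda\ell_{d+1}\le2$. So $n=\lceil2K^2(\lambda\ell_{d+1})^{-2/5}\rceil$ is at least $K^2$, and it violates the conclusion of (1). Therefore
$$\lambda\ell_d\le C_0(\lambda\ell_{d+1})^{1/5},\qquad C_0=32K^5K_1.$$
Iterating gives $\lambda|w|\le C_0^2\lambda^c$ with $c=5^{-m}$, and hence $F(\lambda)-F(2\lambda)\le C_0^2\lambda^c$. As $F(\lambda)\to\mathrm{val}(\mathcal M)$ for $\lambda\to0$,
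$$\mathrm{val}(\mathcal M)-F(\lambda)\le C_0^2\sum_{j\ge1}(2^{-j}\lambda)^c\le C\lambda^c,\qquad C=2C_0^2/c.$$
Take $\lambda=(\varepsilon/C)^{1/c}$, and recall that $|w|\le1/\lambda$. ∎

## 5 The Algorithm

Ordinary rounding along a doubly exponential word would need exponentially many digits. We use floating-point entries instead, and keep every rounded matrix stochastic. The relative errors then accumulate only polylogarithmically in the length.

**Rounding.** Fix a length $\Lambda=2^D$ and $\eta>0$. Call two stochastic $m\times m$ matrices *close* if $|P-P'|\le\eta\min(P,P')+\eta/\Lambda$ in every entry.

**Lemma 14.** *In a word of at most $\Lambda$ stochastic matrices, replace every letter by a close one. Then $\mathrm{acc}$ changes by at most $\eta(V+m)$, where $V=4m\,(m+1)!\,(6D+7)^m$.*

*Proof.* Interpolate linearly between the two words, in all letters at once. At an intermediate word, let $X_t$ be a walker from $\mathit{init}$, let $\alpha_t(q)$ be the acceptance probability from $q$ after $t$ letters, and put $Y_t=\alpha_t(X_t)$. The rows of $P'_t-P_t$ sum to $0$, so the derivative of $\mathrm{acc}$ is
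$$\sum_{t,q,q'}\Pr(X_{t-1}=q)\,(P'_t-P_t)(q,q')\,\big(\alpha_t(q')-\alpha_{t-1}(q)\big).$$
Its absolute value is at most $\eta\sum_t\mathbb E|Y_{t+1}-Y_t|+\eta m$. We bound this sum by $V$.

The process $Y$ is a martingale with at most $m$ values at each time. So the functions $U_t(s)=\mathbb E|Y_t-s|$ on $[0,1]$ are convex, $1$-Lipschitz and non-decreasing in $t$. They are piecewise affine with at most $m$ kinks. For each value $s$ of $Y_t$, Jensen's inequality gives
$$\mathbb E\big[|Y_{t+1}-s|;\ Y_t=s\big]\le U_{t+1}(s)-U_t(s).$$
Hence $\mathbb E|Y_{t+1}-Y_t|\le m\|U_{t+1}-U_t\|$ in the maximum norm.

It now suffices to prove the following. Let $U_0\le\dots\le U_n$ be convex, piecewise affine and $1$-Lipschitz on $J=[a,b]\subseteq[0,1]$. Suppose that $U_0,\dots,U_{n-1}$ each have at most $k$ kinks inside $J$, and put $R=\|U_n-U_0\|_J$. Then
$$\sum_{t<n}\|U_{t+1}-U_t\|_J\le A_k(R+n/\Lambda),\qquad A_k=2(k+1)!\,(6D+7)^k.$$

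For $k=0$, each difference is convex and so is largest at $a$ or $b$. The values at these two points telescope.

For $k\ge1$, divide time into epochs. The kinks of the first function of an epoch cut $J$ into at most $k+1$ pieces. The epoch ends, and the next begins, at the first later function that has $k$ kinks inside a single piece. The last epoch ends at time $n$. Apply the induction hypothesis to each piece. An epoch with $n'$ steps and total increase $G$ then contributes at most $(k+1)A_{k-1}(\|G\|_J+n'/\Lambda)$.

In the last epoch, $\|G\|_J\le R$. In any other, let $[a',b']$ be the piece containing all $k$ new kinks. Then $G\ge0$ is convex on $[a',b']$ and concave on $[a,a']$ and $[b',b]$. So its maximum is attained on one of the two outer intervals, say $[a,a']$.

- If $a'-a<3/\Lambda$, the maximum is at most $G(a)+6/\Lambda$.
- Otherwise the middle third of $[a,a']$ contains a point $a+2^{-i}$ with $1\le i\le D$. By concavity the maximum is at most $3G(a+2^{-i})$.

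Together with their mirror images, these test points number at most $2D+2$, and they do not depend on the epoch. At each of them the increases telescope. So the norms $\|G\|_J$ sum to at most $(6D+7)R+6n/\Lambda$, which completes the induction. ∎

**Lemma 15.** *A number within $\varepsilon=2^{-b}$ of $\mathrm{val}(\mathcal M)$ can be computed in time $2^{\mathrm{poly}(|\mathcal M|,b)}$. For fixed $\mathcal M$, the time is polynomial in $1/\varepsilon$.*

*Proof.* Let $\Lambda=2^D$ be the least power of two above the bound of Lemma 13 for $\varepsilon/2$. Then $D\le2^{\mathrm{poly}(|\mathcal M|)}(b+1)$. Let $\eta$ be the largest power of $1/2$ with $(D+1)\eta(V+m)\le\varepsilon/2$. Then $\log(1/\eta)$ is polynomial in $|\mathcal M|$ and $b$.

Cover $[0,1]$ by the interval $[0,\eta/\Lambda]$ and by the intervals obtained from cutting each remaining $[2^{-i},2^{1-i}]$ into $1/\eta$ equal parts. A *cell* assigns one such interval to each matrix entry. Stochastic matrices in the same cell are close. The number of cells is at most
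$$\big((D+1+\log_2(1/\eta))/\eta\big)^{m^2},$$
which is singly exponential. In each cell that contains a stochastic matrix, fix a stochastic representative with common denominator $\Lambda/\eta^2$. To *round* a matrix, take the representative of the first cell containing it. The algorithm is as follows.

1. Let $\mathcal A_0$ consist of the representatives of all cells that contain some $P_a$, a sure function or a serial move. Find these cells by Lemma 9 and the linear programs of Section 3.
2. For $j<D$, let $\mathcal A_{j+1}$ consist of the rounded products $AB$ with $A,B\in\mathcal A_j$.
3. Output the largest entry $A(\mathit{init},\mathit{fin})$ with $A\in\mathcal A_D$.

The numbers of rounds and cells, the sizes of the linear programs and the lengths of all numbers are within the stated bounds.

Every element of $\mathcal A_D$ arises from a word of $\Lambda$ basic moves in $D+1$ rounds. Each round replaces all current factors by close ones. Conversely, every word in $\mathcal B^\Lambda$ gives an element of $\mathcal A_D$ in this way. By Lemma 14, the total change in $\mathrm{acc}$ is at most $\varepsilon/2$. Shorter words can be padded with $I\in\mathcal B$, so Lemmas 8 and 13 conclude. ∎

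## 6 The Reduction

PopulationControl with target $\mathit{fin}$ asks whether $\mathrm{val}(\mathcal M)=1$, but a negative instance may have a value very close to $1$. To open a constant gap, we make one half of the population pass through $\mathcal M$ again each time members of the other half are released.

**The Gadget.** Let $\mathcal M'$ extend $\mathcal M$ by an initial state `Start`, states `Wait`, `Ready`, `Left`, `Right` and `Hell`, and the final state `Heaven`. The new actions are as follows.

- `start` takes `Start` to $\mathit{init}$ and `Wait`. Every other action is daemonic for `Start`.
- `wait` takes each of `Wait` and `Ready` to both.
- `go` takes `Ready` to `Left` and `Right`, and $\mathit{fin}$ to $\mathit{init}$. It is daemonic for `Left`, `Right` and the other states of $\mathcal M$.
- `left` is angelic for `Left` and daemonic for `Right`, and `right` does the opposite.
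- `end` is angelic for the states of $\mathcal M$ and daemonic for `Wait`, `Ready`, `Left` and `Right`.

The old actions act on $Q$ as before. In all other cases a state ignores the action. We call the components sent to $\mathit{init}$ by `start` *workers*, and the others *candidates*.

**Lemma 16.** *If $\mathcal M$ is a positive instance of PopulationControl, then $\mathrm{val}(\mathcal M')=1$. Otherwise $\mathrm{val}(\mathcal M')\le3/4$.*

*Proof.* In the positive case, play `start`. Then gather the workers on $\mathit{fin}$, isolate one candidate on `Ready`, play `go`, and save that candidate with `left` or `right`. Repeat until no candidate is left, and play `end`.

In the negative case, $\mathrm{val}_k(\mathcal M)=1-\delta$ for some $k$ and $\delta>0$, because optimal strategies exist. Fix a strategy for $n$ components of $\mathcal M'$. Let $W_r$ count the workers still in $Q$ after the $r$-th `go`, with $W_r=0$ if there is none. Since $\mathrm{val}_j(\mathcal M)\le1-\delta$ for all $j\ge k$, we have $\mathbb EW_{r+1}\le(1-\delta)\mathbb EW_r+k$. Hence
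$$\mathbb EW_r\le(1-\delta)^rn+k/\delta.$$

If `go` is played at least $r$ times before any `end`, then at most the candidates and $W_r$ workers are saved. Otherwise the number saved is at most the number of workers, plus half the number of candidates, plus the imbalances between `Left` and `Right` created by the first $r$ uses of `go`. Each imbalance has expectation at most $\sqrt n$.

Workers and candidates each number $n/2$, up to an expected deviation of at most $\sqrt n$. So the expected fraction saved is at most $3/4+(1-\delta)^r+o(1)$, uniformly over strategies. Let $n\to\infty$ and then $r\to\infty$. ∎

Proposition 1 and Lemmas 15 and 16 give the result.

**Theorem 17.** *ApproxValue is EXPTIME-complete. The value of an MDP $\mathcal M$ with rational probabilities can be computed to within $2^{-b}$ in time $2^{\mathrm{poly}(|\mathcal M|,b)}$, and it is EXPTIME-hard to distinguish value $1$ from value at most $3/4$.*

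## References

1. N. Bertrand, M. Dewaskar, B. Genest, H. Gimbert, A. A. Godbole. Controlling a population. *Logical Methods in Computer Science* 15(3), 2019.
2. J. Brody, E. Verbin. The coin problem and pseudorandomness for branching programs. *FOCS*, 2010.
3. T. Colcombet, N. Fijalkow, P. Ohlmann. Controlling a random population. *Logical Methods in Computer Science* 17(4), 2021.
4. A. Condon, R. J. Lipton. On the complexity of space bounded interactive proofs. *FOCS*, 1989.
5. K. Etessami, M. Kwiatkowska, M. Y. Vardi, M. Yannakakis. Multi-objective model checking of Markov decision processes. *Logical Methods in Computer Science* 4(4), 2008.
6. N. Gast, B. Gaujal. A mean field approach for optimization in particles systems and applications. arXiv:0903.2352, 2009.
7. H. Gimbert, C. Mascle, P. Totzke. Optimally controlling a random population. *ICALP*, 180:1–180:20, 2026. arXiv:2411.15181.
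8. O. Madani, S. Hanks, A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence* 147, 2003.
9. C. Mascle, M. Shirmohammadi, P. Totzke. Controlling a random population is EXPTIME-hard. arXiv:1909.06420, 2019.
10. M. L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming.* Wiley, 1994.
11. H. Rost. The stopping distributions of a Markov process. *Inventiones Mathematicae* 14, 1971.
12. J. Steinberger. The distinguishability of product distributions by read-once branching programs. *CCC*, 2013.
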